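# On the Exact Rate of Approximation of a Sharp Maximum of a Semi-Lipschitz Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequential method of Piyavskii, Shubert and Mustăţa on an interval equipped with an asymmetric norm. The semi-Lipschitz constant is assumed to be strictly overestimated, and all global maximizers are assumed to be interior corners with nonzero, Hölder continuous one-sided slopes. For almost every position of one endpoint, we find the exact geometric rate of convergence. It is given by an explicit formula involving dilogarithms, which comes from a weighted Euclidean algorithm. We also determine how the resulting number of evaluations compares with the least possible one.

**Mathematics Subject Classification (2020).** Primary 90C26; Secondary 37E05, 54E35, 68W40.

**Keywords.** Semi-Lipschitz functions, asymmetric norm, Piyavskii–Shubert method, rate of convergence, invariant measure.

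## 1. Introduction

The method of Piyavskii [7] and Shubert [12] evaluates a Lipschitz function $f$ at a highest point of its current upper envelope. It produces decreasing upper bounds $M_n$ for the maximum $M_f$. Mustăţa [6] extended the method to semi-Lipschitz functions on quasi-metric spaces, using the maximal extensions of the data as envelopes, and proved that $M_n\to M_f$ under compactness and separation assumptions. The same paper considers the minimal extensions. On the line, a minimal extension of finitely many data has a corner at each global maximum. We ask how fast the method converges on such a function, and how its speed depends on the asymmetry of the space.

For symmetric distances the order of magnitude is known. Hansen, Jaumard and Lu [4], improving on Danilin [3], proved the sharp estimate $2N_*+1$ for the number of iterations needed to reach $M_n\le M_f+\varepsilon$ on an interval. Here $N_*$ is the least number of points that yield such a bound. Estimates in any dimension, by packing numbers and by integrals, are given in [1], [2] and [13]. At a corner these results show that the convergence is geometric, but they determine the exponent only up to a constant factor. To our knowledge its value has not been found, even in the symmetric case.

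We compute the exponent for an asymmetric norm on the line, under hypothesis (H) below and for almost every interval (Theorem 3.2). For example, if the classical method is run with constant $1$ on $f(y)=-|y|/2$, $y\in[-1,\tau]$, then for almost every $\tau>0$

$$\lim_{n\to\infty}\frac1n\log\frac1{M_n-M_f}=\frac{\operatorname{Li}_2(\frac34)-\operatorname{Li}_2(\frac14)+\log3\,\log4}{4\log3-4\sum_{j\ge1}\log(1-4^{-j})}=0.3794\ldots \tag{1.1}$$

For $\tau=1$ the limit is different. Under the same assumptions, the ratio of the number of evaluations to $N_*$ has a limit. As the corner flattens, this limit tends to the reciprocal of an entropy that measures the asymmetry (Theorem 3.3).

The idea of renormalizing a line search and obtaining its rate from the ergodic theorem comes from the work of Pronzato, Wynn and Zhigljavsky [8]. Explicit invariant densities for fractional linear maps with two branches go back to Schweiger [11], and our ergodicity argument is Rényi's [9]. The present method does not keep a single interval of uncertainty: it returns to the intervals it has left, and these returns have to be counted. They follow the splitting procedure of Kakutani [5].

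We now fix the setting. For $a,b>0$ put

$$d(x,y)=a(x-y)_++b(y-x)_+,\qquad x,y\in\mathbb R.$$

A function $f$ on $X=[\theta,T]$ is *semi-Lipschitz* [10] if $f(x)-f(y)\le q\,d(x,y)$ for some $q\geq0$ and all $x,y\in X$. The least such $q$ is denoted by $\|f|_d$. The method requires an upper bound $q$ for $\|f|_d$. Replacing $d$ by $qd$, we take $q=1$. Let $M_f$ be the maximum of $f$, and let $E_f$ be the set where it is attained.

**Definition 1.1.** A point $x^*\in E_f\cap(\theta,T)$ is a *sharp maximizer with slopes* $s,t>0$ if, for some $\eta>0$ and almost all $y$ near $x^*$,

$$f'(y)=s+O(|y-x^*|^\eta)\ \ (y<x^*),\qquad f'(y)=-t+O(|y-x^*|^\eta)\ \ (y>x^*).$$

Our standing hypothesis is:

**(H)** $\|f|_d<1$, and every point of $E_f$ is a sharp maximizer.

It implies that $E_f$ is finite, that $s<a$ and $t<b$ at each maximizer, and that

$$M_f-f(y)\asymp\operatorname{dist}(y,E_f),\qquad y\in X. \tag{1.2}$$

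The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided inequalities up to positive constant factors. Lengths and $\operatorname{dist}$ refer to the usual metric.

Let $Y=[\theta,\tau]$, where $\max E_f<\tau\le T$. For a finite set $Z\subset Y$ put

$$U_Z(y)=\min_{w\in Z}\{f(w)+d(y,w)\}.$$

The method of [6] starts from $Z_0=\{\theta\}$. At step $n$ it chooses any maximizer $y_n$ of $U_{Z_n}$ on $Y$ and sets

$$M_n=U_{Z_n}(y_n),\qquad Z_{n+1}=Z_n\cup\{y_n\}.$$

We write $\overline M_n=\max f(Z_n)$, so that $\overline M_n\le M_f\le M_n$, and

$$N(\varepsilon)=\min\{n:M_n\le M_f+\varepsilon\},\qquad N_*(\varepsilon)=\min\{\#Z:\max_YU_Z\le M_f+\varepsilon\}.$$

## 2. Auxiliary results

We first define the constant that gives the rate. Fix $0<s<a$ and $0<t<b$, and put

$$A=\frac{a-s}{a+b},\qquad B=\frac{b-t}{a+b},\qquad\delta=1-A-B=\frac{s+t}{a+b}.$$

For $0<\alpha<1$, let $\mathcal K_\alpha$ be the family consisting of $[0,1]$ and all the intervals obtained from it by repeatedly dividing $[c,c+h]$ at $c+\alpha h$. For $\lambda>0$ and $z>0$ put

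$$\zeta(W)=\lambda|W|-\min W,\qquad g(z)=\#\{W\in\mathcal K_\alpha:\zeta(W)>z\}.$$

We use two pairs $(\alpha,\lambda)$. The subscript $-$ refers to $(A,bA/s)$, and the subscript $+$ refers to $(B,aB/t)$. For either pair let

$$\Gamma=\int_0^{\alpha/(1-\alpha)}\frac{\delta\,g(z)}{\alpha-\delta z}\,dz=-\sum_{W\in\mathcal K_\alpha}\log\Big(1-\delta\min\Big\{\frac{\zeta(W)_+}{\alpha},\frac1{1-\alpha}\Big\}\Big). \tag{2.1}$$

With $\operatorname{Li}_2(x)=\sum_{j\ge1}x^j/j^2$, put

$$V=\log\frac{(1-A)(1-B)}{AB},\qquad\Lambda=\operatorname{Li}_2(1-B)-\operatorname{Li}_2(A)+\log\frac1A\,\log\frac{1-A}B,$$

and finally

$$K(s,t)=\frac{V+\Gamma_-+\Gamma_+}{\Lambda}. \tag{2.2}$$

**Lemma 2.1.** *Let an interval be repeatedly divided in two, each part having at most $1-c$ times the length of its parent, where $c>0$. Given a point $x$ and numbers $\rho,C_0>0$, consider the resulting intervals that have length in $(\rho/2,\rho]$ and lie at distance at most $C_0\rho$ from $x$. Their number is bounded in terms of $c$ and $C_0$ only.*

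*Proof.* The intervals having a given interior point are nested, so a bounded number of them have length in $(\rho/2,\rho]$. The intervals in question therefore cover a segment of length $2(C_0+1)\rho$ with bounded multiplicity almost everywhere, and each has length greater than $\rho/2$. □

**Lemma 2.2.** (a) *One has $g(z)\lesssim1+\log_+(1/z)$. In particular, $\Gamma_\pm<\infty$.*

(b) *One has $\int_0^{\alpha/(1-\alpha)}g(z)\,dz=\lambda/(1-\alpha)$. Consequently,*

$$\frac{\delta b}{s(1-A)}\le\Gamma_-\le\frac{\delta b}{sB},\qquad\frac{\delta a}{t(1-B)}\le\Gamma_+\le\frac{\delta a}{tA}. \tag{2.3}$$

*Proof.* (a) If $\zeta(W)>z$, then $\min W<\lambda|W|$ and $|W|>z/\lambda$. Apply Lemma 2.1 to each dyadic range of lengths.

(b) Let $\Phi(z)=\int_z^\infty g=\sum_W(\zeta(W)-z)_+$. By (a), $\Phi(0)$ is finite. The family $\mathcal K_\alpha$ consists of $[0,1]$, of $\alpha\mathcal K_\alpha$ and of $\alpha+(1-\alpha)\mathcal K_\alpha$. Hence

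$$\Phi(0)=\lambda+\alpha\Phi(0)+(1-\alpha)\Phi\Big(\frac\alpha{1-\alpha}\Big),$$

which is the required identity. On $[0,A/(1-A)]$ one has $AB/(1-A)\le A-\delta z\le A$. This gives the bounds for $\Gamma_-$, and those for $\Gamma_+$ follow in the same way. □

Next consider the matrices

$$Q_-=\begin{pmatrix}1/A&B/A\\0&1\end{pmatrix},\qquad Q_+=\begin{pmatrix}1&0\\A/B&1/B\end{pmatrix}.$$

Their inverses are the two steps of a weighted Euclidean algorithm, $(u,v)\mapsto(Au-Bv,v)$ and $(u,v)\mapsto(u,Bv-Au)$.

For a word $\omega=\omega_0\ldots\omega_{n-1}$ in the signs $\pm$, write $Q_\omega=Q_{\omega_0}\cdots Q_{\omega_{n-1}}=(q_{ij})$, and let $c_1,c_2$ be the column sums of $Q_\omega$. The action of $Q_\omega$ on the directions $(x,1-x)$ is

$$\widehat Q_\omega(x)=\frac{q_{11}x+q_{12}(1-x)}{c_1x+c_2(1-x)},\qquad\widehat Q_\omega'(x)=\frac{\det Q_\omega}{(c_1x+c_2(1-x))^2}. \tag{2.4}$$

The *cylinder* $\Delta_\omega=\widehat Q_\omega([0,1])$ has length $\det Q_\omega/(c_1c_2)$. In particular,

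$$\Delta_+=\Big[0,\frac B{A+B}\Big],\qquad\Delta_-=\Big[\frac B{A+B},1\Big].$$

Let $S:[0,1]\to[0,1]$ be the map with inverse branches $\widehat Q_\pm$. Its value at $B/(A+B)$ will not matter. Introduce the linear forms

$$\ell_1=Au+(1-B)v,\qquad\ell_2=(1-A)u+Bv.$$

Evaluating them at $(u,v)=(x,1-x)$, define a measure and a function on $[0,1]$ by

$$d\nu=\frac{\delta\,dx}{\ell_1\ell_2}=d\log\frac{\ell_2}{\ell_1},\qquad z(x)=\begin{cases}(Au-Bv)/\ell_2,&x\in\Delta_-,\\(Bv-Au)/\ell_1,&x\in\Delta_+.\end{cases}$$

**Theorem 2.3.** (a) *For every word, $B/(1-A)\le c_2/c_1\le(1-B)/A$. The lengths of the cylinders tend uniformly to $0$ as the length of the word increases.*

(b) *The measure $\nu$ has total mass $V$ and is invariant and ergodic for $S$.*

(c) *One has*

$$\int_{\Delta_\pm}g_\pm(z(x))\,d\nu=\Gamma_\pm,\qquad\int_{\Delta_-}\log\Big(1+\frac1{z(x)}\Big)d\nu=\Lambda,$$

*and $\log z$ is $\nu$-integrable.*

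*Proof.* (a) For the empty word the ratio $r=c_2/c_1$ equals $1$, which lies in the stated interval. Multiplication on the right by $Q_-$ replaces $r$ by $B+Ar$. Multiplication by $Q_+$ replaces $1/r$ by $A+B/r$. Both operations preserve the interval.

By (2.4) it follows that $\widehat Q'_\omega\asymp|\Delta_\omega|$, uniformly in $\omega$. Each of the two subcylinders of a cylinder therefore occupies at least a fixed proportion of it, and the lengths decrease geometrically.

(b) The mass is found by integration. A direct computation gives

$$\ell_1\circ Q_-=\ell_2\circ Q_+=u+v=\ell_1+\ell_2,\qquad\ell_2\circ Q_-=\frac{\ell_2}A,\qquad\ell_1\circ Q_+=\frac{\ell_1}B.$$

Hence

$$\sum_\pm\frac{\det Q_\pm}{(\ell_1\ell_2)\circ Q_\pm}=\frac1{(u+v)\ell_2}+\frac1{(u+v)\ell_1}=\frac1{\ell_1\ell_2}.$$

Since $\ell_1\ell_2$ is homogeneous of degree $2$, this identity and (2.4) give the invariance of $\nu$.

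If $E$ is an invariant set of positive measure, then $|E\cap\Delta_\omega|=|\widehat Q_\omega(E)|\gtrsim|E|\,|\Delta_\omega|$ for every $\omega$. By the Lebesgue density theorem, the complement of $E$ is null.

(c) On $\Delta_-$ the function $z$ increases from $0$ to $A/(1-A)$, and $\ell_2/\ell_1=B/(A-\delta z)$. Thus

$$d\nu=\frac{\delta\,dz}{A-\delta z}\quad\text{on }\Delta_-. \tag{2.5}$$

The same holds on $\Delta_+$ with $B$ in place of $A$. This proves the formulas for $\Gamma_\pm$ and the integrability of $\log z$.

In the variable $\xi=z/(1+z)\in[0,A]$, the measure (2.5) has the distribution function

$$F(\xi)=\log(1-\xi)-\log\big(1-(1-B)\xi/A\big).$$

Integration by parts gives

$$-\int_0^A\log\xi\,dF(\xi)=F(A)\log\frac1A+\int_0^A\frac{F(\xi)}\xi\,d\xi=\Lambda.\qquad\square$$

**Remark 2.4.** The series (2.1) is easy to compute. Every member of $\mathcal K_\alpha$ is either $[0,\alpha^j]$ or $\alpha^jW$ with $W\in\mathcal K_\alpha$, $W\subset[\alpha,1]$ and $j\geq0$. Only finitely many such $W$ have $\zeta(W)>0$, and $\zeta(\alpha^jW)=\alpha^j\zeta(W)$. So (2.1) is a finite sum of geometrically convergent series.

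## 3. The rate of the sequential method

Assume (H), and put

$$\varphi(y)=\frac{ay-f(y)}{a+b},\qquad\psi(y)=\frac{by+f(y)}{a+b}.$$

Since $\|f|_d<1$ and $\varphi(y)+\psi(y)=y$, the difference quotients of both functions lie in an interval $[c_0,1-c_0]$ with $c_0>0$.

The first point chosen is $y_0=\tau$. Let $n\geq1$, and let $l<r$ be consecutive points of $Z_n$. On $[l,r]$ the envelope $U_{Z_n}$ equals $\min\{f(l)+a(y-l),\,f(r)+b(r-y)\}$. Its *peak* $p$ and its *height* $P$ are

$$p=\varphi(l)+\psi(r),\qquad P=a\psi(r)-b\varphi(l)=\frac{bf(l)+af(r)+ab(r-l)}{a+b}. \tag{3.1}$$

Moreover,

$$p-l=\psi(r)-\psi(l),\qquad r-p=\varphi(r)-\varphi(l). \tag{3.2}$$

Starting from $Y$ and dividing every interval at its peak, we obtain an infinite binary tree of intervals, which we call *cells*. The length of a child lies between $c_0$ and $1-c_0$ times that of its parent, and its height is smaller. At each step the method divides a highest current cell. Therefore, for small $\varepsilon$ and for any way of breaking ties,

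$$N(\varepsilon)=1+\#\{\text{cells with }P>M_f+\varepsilon\}. \tag{3.3}$$

By (3.1) and (1.2), every cell $I$ satisfies

$$P(I)>M_f+\varepsilon\ \Longrightarrow\ |I|\gtrsim\varepsilon+\operatorname{dist}(I,E_f)\qquad(\varepsilon\ge0). \tag{3.4}$$

Fix a maximizer with slopes $s,t$. After translations we may suppose that it is $0$ and that $M_f=0$. Then $\varphi(0)=\psi(0)=0$, and almost everywhere on $X$

$$\varphi'(y)=Ae^{O(|y|^\eta)}\ \ (y<0),\qquad\psi'(y)=Be^{O(|y|^\eta)}\ \ (y>0). \tag{3.5}$$

Away from $0$ these estimates hold simply because the derivatives lie in $[c_0,1-c_0]$.

As long as no peak falls on $0$, there is a unique cell $I_m=[-u_m,v_m]$ of generation $m$ containing $0$. We call it the *central cell* and put $h_m=u_m+v_m$. Let $\omega_m$ be the sign of its peak. Its children are $I_{m+1}$ and a *side cell* $J_m$. By (3.1),

$$P(I_m)\asymp h_m. \tag{3.6}$$

Put $z_m=\operatorname{dist}(0,J_m)/|J_m|$. If the sequence $(\omega_m)$ is infinite, let $x_m$ be the unique common point of the cylinders $\Delta_{\omega_m\ldots\omega_n}$, $n\ge m$.

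**Lemma 3.1.** (a) *The sequence $(\omega_m)$ is infinite for all but countably many $\tau$. When it is infinite, $0<x_m<1$, $x_m=S^mx_0$, and*

$$\frac{u_m}{h_m}\sim x_m,\qquad\frac{v_m}{h_m}\sim1-x_m,\qquad z_m\sim z(x_m)\qquad(m\to\infty).$$

(b) *If $\mathcal N\subset[0,1]$ is a null set, then so is the set of $\tau$ for which $x_0\in\mathcal N$.*

*Proof.* Let $\vartheta=(1-c_0)^\eta$, so that $h_m^\eta\lesssim\vartheta^m$. All constants in this proof are independent of $\tau$ and of the indices.

If $\omega_m=-$, then $v_{m+1}=v_m$ and $-\varphi(-u_m)=u_{m+1}+\psi(v_{m+1})$. If $\omega_m=+$, then $u_{m+1}=u_m$ and $\psi(v_m)=v_{m+1}-\varphi(-u_{m+1})$. By (3.5), in either case the coordinates of $(u_m,v_m)^T$ agree with those of $Q_{\omega_m}(u_{m+1},v_{m+1})^T$ up to factors $e^{O(\vartheta^m)}$. The matrices are nonnegative, so these relations can be composed. For all $n>m$ we get, coordinatewise,

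$$\binom{u_m}{v_m}=e^{O(\vartheta^m)}\,Q_{\omega_m}\cdots Q_{\omega_{n-1}}\binom{u_n}{v_n}. \tag{3.7}$$

Suppose that $(\omega_m)$ is infinite. Normalize (3.7) and let $n\to\infty$. This gives

$$u_m/h_m=e^{O(\vartheta^m)}x_m,\qquad v_m/h_m=e^{O(\vartheta^m)}(1-x_m).$$

In particular $0<x_m<1$. Since $x_m=\widehat Q_{\omega_m}(x_{m+1})$, it follows that $Sx_m=x_{m+1}$. If $\omega_m=-$, then

$$1+\frac1{z_m}=\frac{u_m}{u_{m+1}}=\frac{e^{O(\vartheta^m)}}A\Big(1+B\,\frac{1-x_{m+1}}{x_{m+1}}\Big)=e^{O(\vartheta^m)}\Big(1+\frac1{z(x_m)}\Big).$$

The case $\omega_m=+$ is analogous. As $z$ is bounded, we obtain $z_m\sim z(x_m)$.

Now let $\tau<\tau'$ be two values with the same initial word $\omega=\omega_0\ldots\omega_{n-1}$. Primes will refer to $\tau'$. Let

$$e_m=(u_m-u_m',\;v_m'-v_m)^T$$

be the displacement of the endpoints of the central cell, so that $e_0=(0,\tau'-\tau)^T$. By (3.1), (3.5) and induction, $e_m$ is nonnegative. Up to factors $e^{O(\vartheta^m)}$ in each coordinate, $e_{m+1}$ is obtained from $e_m$ by the matrix

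$$\begin{pmatrix}A&B\\0&1\end{pmatrix}\quad\text{if }\omega_m=-,\qquad\begin{pmatrix}1&0\\A&B\end{pmatrix}\quad\text{if }\omega_m=+.$$

These matrices are $RQ_{\omega_m}^{-1}R$, where $R=\operatorname{diag}(1,-1)$. Consequently, coordinatewise,

$$e_n\asymp RQ_\omega^{-1}R\,e_0=\frac{\tau'-\tau}{\det Q_\omega}\binom{q_{12}}{q_{11}}. \tag{3.8}$$

In particular, the peaks of $I_n$ and $I_n'$ are distinct. So for each word there is at most one $\tau$ for which the next peak falls on $0$. This completes the proof of (a).

For (b), note that $u_0=-\theta$ is fixed and $h_0\asymp1$. By (3.7) with $m=0$ and Theorem 2.3(a),

$$h_n\asymp h_n'\asymp1/c_1,\qquad1\asymp u_0\lesssim(q_{11}+q_{12})h_n.$$

Hence $q_{11}+q_{12}\gtrsim c_1$. On the other hand, the coordinates of $e_n$ are at most $u_n$ and $v_n'$, respectively. Thus (3.8) yields

$$\tau'-\tau\lesssim\frac{\det Q_\omega}{c_1^2}\asymp|\Delta_\omega|.$$

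So the set of $\tau$ with initial word $\omega$ has outer measure $\lesssim|\Delta_\omega|$.

Let $O\supset\mathcal N$ be open. If $x_0\in\mathcal N$, then the sequence $(\omega_m)$ has a shortest initial word whose cylinder lies in $O$. The cylinders of all such words have disjoint interiors, so their total length is at most $|O|$. Since $|O|$ can be arbitrarily small, (b) follows. □

We can now prove the main result.

**Theorem 3.2.** *Let $f$ satisfy* (H) *on $[\theta,T]$. Let $K_f$ be the sum of the constants $K(s,t)$ of* (2.2) *over the points of $E_f$. Then, for almost every $\tau\in(\max E_f,T]$, the sequential method on $[\theta,\tau]$ has the following properties.*

(a) $N(\varepsilon)\sim K_f\log(1/\varepsilon)$ *as $\varepsilon\to0$.*

(b) *Each of the quantities $M_n-M_f$, $\;M_f-\overline M_n$, $\;M_n-\overline M_n$ and $\operatorname{dist}(Z_n,E_f)$ equals*

$$\exp\big(-n/K_f+o(n)\big).$$

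*Proof.* (a) Take $j_0$ so large that different maximizers lie in disjoint cells of generation $j_0$. By (3.4), only finitely many cells of height greater than $M_f$ are not contained in one of these cells. In view of (3.3), it is enough to fix one maximizer, normalized as above, and to show that the number of cells in $I_{j_0}$ of height greater than $\varepsilon$ is asymptotic to $K(s,t)\log(1/\varepsilon)$.

By Theorem 2.3(b), Birkhoff's ergodic theorem and Lemma 3.1, for almost every $\tau$ one has

$$\frac1m\sum_{j<m}\Psi(x_j)\longrightarrow\frac1V\int\Psi\,d\nu \tag{3.9}$$

for all $\Psi$ in any prescribed countable family of integrable functions. Fix such a $\tau$ for the functions used below.

*The central cells.* The ratio $u_j/u_{j+1}$ equals $1+1/z_j$ if $\omega_j=-$, and equals $1$ otherwise. By Lemma 3.1(a), (3.9) and Theorem 2.3(c),

$$-\frac1m\log u_m\longrightarrow\chi:=\frac\Lambda V>0.$$

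Applying (3.9) to $\log x$ and $\log(1-x)$ shows that $\log x_m=o(m)$ and $\log(1-x_m)=o(m)$. Therefore

$$u_m,\ v_m,\ h_m=e^{-\chi m+o(m)}. \tag{3.10}$$

*The side cells.* Let $j\to\infty$ through indices with $\omega_j=-$. On $[-u_j,0]$ we have $f'=s+o(1)$ uniformly. By (3.2), each subcell of $J_j$ is divided so that the part nearer to $0$ has relative length $A+o(1)$.

Label the subcells of $J_j$ by the members $W$ of $\mathcal K_A$, following the same sequence of divisions. For fixed $W$, the corresponding subcell is $[-y-h,-y]$, where

$$h=|J_j|\,(|W|+o(1)),\qquad y=|J_j|\,(z_j+\min W+o(1)).$$

By (3.1), its height is $bAh-sy+o(u_j)$. Since $u_j\le|J_j|/c_0$, this height equals

$$s\,|J_j|\,\big(\zeta_-(W)-z(x_j)+o(1)\big). \tag{3.11}$$

For $\omega_j=+$ the same argument, with $\mathcal K_B$, gives the height $t\,|J_j|\,(\zeta_+(W)-z(x_j)+o(1))$.

By (3.4), for large $j$ a subcell of $J_j$ of positive height has length $\gtrsim z_j|J_j|$. This has two consequences. If $z(x_j)$ is bounded away from $0$, only a fixed finite set of labels can occur. In all cases, by (3.4) and Lemma 2.1, the number of such subcells is at most $C_1(1+\log_+(1/z(x_j)))$ for a constant $C_1$.

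For $\sigma\in\{1,\frac12,\frac13,\ldots\}$ and $x\in\Delta_\pm$ put

$$\underline g_\sigma(x)=g_\pm(z(x)+\sigma),\qquad\overline g_\sigma(x)=\begin{cases}g_\pm(z(x)-\sigma),&z(x)\ge2\sigma,\\C_1(1+\log_+(1/z(x))),&z(x)<2\sigma.\end{cases}$$

By (3.11) and its counterpart, the following holds for fixed $\sigma$ and all large $j$:

- $J_j$ contains at most $\overline g_\sigma(x_j)$ cells of positive height;
- $J_j$ contains at least $\underline g_\sigma(x_j)$ cells of height at least $\frac12\sigma\min\{s,t\}\,|J_j|$.

As $\sigma\to0$, both functions tend almost everywhere to $g_\pm(z(x))$. By Lemma 2.2(a), they are dominated by a multiple of $1+\log_+(1/z(x))$. Hence both of their $\nu$-integrals tend to $\Gamma_-+\Gamma_+$.

*The count.* Put $L=\log(1/\varepsilon)$, fix $\sigma$ and $0<\gamma<1$, and let $\varepsilon$ be small.

If $m=\lceil(1+\gamma)L/\chi\rceil$, then by (3.4) and (3.10) no cell contained in $I_m$ has height greater than $\varepsilon$. Every other cell in $I_{j_0}$ is some $I_j$, or lies in some $J_j$, with $j<m$. The number to be estimated is thus at most

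$$\sum_{j<m}\big(1+\overline g_\sigma(x_j)\big)+O(1).$$

If instead $m=\lfloor(1-\gamma)L/\chi\rfloor$, then $h_j\geq\varepsilon^{1-\gamma/2}$ for all $j<m$. By (3.6) and $|J_j|\ge c_0h_j$, the number is at least

$$\sum_{j<m}\big(1+\underline g_\sigma(x_j)\big)-O(1).$$

Divide by $L$, apply (3.9), and let $\sigma,\gamma\to0$. Both bounds tend to

$$\frac1\chi\Big(1+\frac{\Gamma_-+\Gamma_+}V\Big)=K(s,t).$$

(b) Put $\varepsilon_n=M_n-M_f$, which is positive by (3.6). Since $N(\varepsilon)\le n$ if and only if $\varepsilon_n\le\varepsilon$, part (a) gives $\log\varepsilon_n\sim-n/K_f$.

Fix a maximizer, normalized as before, and let $I_m$ be the current cell containing it at a large step $n$. Its parent has already been divided, so $P(I_m)\le\varepsilon_n\le P(I_{m-1})$. By (3.6), $h_m\asymp\varepsilon_n$. By (3.10), the distance from this maximizer to $Z_n$ is

$$\min\{u_m,v_m\}=\varepsilon_n^{1+o(1)}.$$

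This holds for every maximizer, which proves the assertion about $\operatorname{dist}(Z_n,E_f)$. The assertion about $M_f-\overline M_n$ follows from (1.2), and the one about $M_n-\overline M_n$ follows by addition. □

To compare the method with the best choice of points, put

$$D_-=\log\frac{1+s/b}{1-s/a},\qquad D_+=\log\frac{1+t/a}{1-t/b},\qquad K_*(s,t)=\frac1{D_-}+\frac1{D_+}.$$

**Theorem 3.3.** (a) *Let $f$ satisfy* (H) *and have a single maximizer, with slopes $s,t$. Then, for almost every $\tau$,*

$$\lim_{\varepsilon\to0}\frac{N(\varepsilon)}{N_*(\varepsilon)}=\rho(s,t):=\frac{K(s,t)}{K_*(s,t)}.$$

(b) *For fixed $a,b$,*

$$\lim_{s,t\to0}\rho(s,t)=\frac1H,\qquad\text{where }H=\frac a{a+b}\log\frac{a+b}a+\frac b{a+b}\log\frac{a+b}b.$$

(c) *For fixed $a,b$,*

$$\lim_{k\uparrow1}\rho(ka,kb)=1+\frac{\lfloor b/a\rfloor+\lfloor a/b\rfloor}2.$$

*Proof.* (a) By Theorem 3.2, it suffices to show that $N_*(\varepsilon)\sim K_*L$, where $L=\log(1/\varepsilon)$. Normalize as before. The number $N_*(\varepsilon)$ is the least number of intervals

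$$Y_w=\{y:f(w)+d(y,w)\le\varepsilon\}=\Big[w-\frac{\varepsilon-f(w)}b,\ w+\frac{\varepsilon-f(w)}a\Big],\qquad w\in Y,$$

that cover $Y$.

Fix a small $\sigma>0$. There are $C,\gamma>0$ with the following property. If $C\varepsilon\le|w|\le\gamma$, then $Y_w$ lies on the same side of $0$ as $w$, and its length for the measure $dy/|y|$ is within $\sigma$ of $D_-$ or $D_+$, according to the sign of $w$.

Lay such intervals end to end on each side of $0$. This takes at most

$$\frac L{D_--\sigma}+\frac L{D_+-\sigma}+O(1)$$

intervals. What remains of $Y$ consists of points within $O(\varepsilon)$ of $0$ and points outside a fixed neighbourhood of $0$. It can be covered by $O(1)$ further intervals.

Conversely, suppose that $y\in Y_w$. Then $|y|\lesssim|w|+\varepsilon$. Also,

$$(1-\|f|_d)\,d(y,w)\le\varepsilon-f(y),$$

so $|w|\lesssim|y|+\varepsilon$. Hence, for suitable $C'$ and $\gamma'$, the points with $C'\varepsilon\le|y|\le\gamma'$ can be covered only by intervals of the kind just described. At least $L/(D_-+\sigma)+L/(D_++\sigma)-O(1)$ of them are needed. Now let $\sigma\to0$.

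(b) As $s,t\to0$, we have $A\to a/(a+b)$, $B\to b/(a+b)$ and $V=\log(1+\delta/(AB))=O(\delta)$. By (2.3),

$$\Gamma_-\sim\frac{\delta(a+b)}s,\qquad\Gamma_+\sim\frac{\delta(a+b)}t.$$

By Theorem 2.3(c) and (2.5),

$$\Lambda\sim\frac\delta A\int_0^{A/(1-A)}\log\Big(1+\frac1z\Big)dz=\delta\,\frac{-A\log A-(1-A)\log(1-A)}{A(1-A)}\sim\frac{\delta(a+b)^2}{ab}H.$$

Therefore

$$K\sim\frac1H\cdot\frac{ab}{a+b}\Big(\frac1s+\frac1t\Big)\sim\frac{K_*}H.$$

(c) Here $\delta=k$ and $A\asymp B\asymp1-k$. With $L_k=\log\frac1{1-k}$ one has

$$V\sim2L_k,\qquad\Lambda\sim L_k^2,\qquad K_*\sim2/L_k.$$

It remains to prove that $\Gamma_-=(\lfloor b/a\rfloor+o(1))L_k$, since $\Gamma_+$ is then obtained by exchanging $a$ and $b$.

The parameter $\lambda=bA/(ka)$ tends to $0$. Consider first the intervals $W_j=[1-(1-A)^j,1]$, $j\ge0$. The numbers $\zeta(W_j)$ decrease with $j$, and for fixed $j$

$$\frac{\zeta(W_j)}A=\frac ba-j+O(1-k).$$

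So only boundedly many of these intervals contribute to (2.1). If $j\le b/a-1$, the argument of the corresponding logarithm lies between $B/(1-A)$ and $O(1-k)$, and the contribution is asymptotic to $L_k$. There are $\lfloor b/a\rfloor$ such indices. Every other $W_j$ contributes $O(1)$.

Any remaining $W\in\mathcal K_A$ has length at most $A$, and either $\min W\ge A$ or $W\subset[0,A]$. In the first case $\zeta(W)<0$ once $\lambda<1$. The intervals of the second kind form the family $A\mathcal K_A$. With $\Phi$ as in Lemma 2.2, we get $\Phi(0)=O(A)+A\Phi(0)$, so $\Phi(0)=O(A)$. Each interval of the second kind has $\zeta(W)/A\le\lambda$. Their total contribution to (2.1) is therefore $O(\Phi(0))=o(1)$. □

**Remark 3.4.** Consider a minimal extension in the sense of [6],

$$G(y)=\max_{w\in F}\{f(w)-k\,d(w,y)\},$$

where $F\subset X$ is finite and $0<k<1$. Suppose that the largest data occur only at interior points. Near each of its maximizers $w$, the function $G$ equals $f(w)-k\,d(w,\cdot)$. So (H) holds with $s=ka$ and $t=kb$, and Theorem 3.2 answers the question of the introduction for almost every interval.

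For a single maximizer, parts (b) and (c) of Theorem 3.3 describe a very loose and a nearly exact bound for the semi-Lipschitz constant. When $a=b$, the two limits are $1/\log2=1.4426\ldots$ and $2$. Thus the worst-case factor $2$ of [4] is approached on typical intervals. Both limits tend to infinity with $b/a$, so the estimate of [4] has no analogue with a factor independent of the asymmetry.

**Remark 3.5.** Let $a=b=1$ and $f(y)=-|y|/2$. Then $A=B=\frac14$ and $\delta=\lambda=\frac12$. The intervals with $\zeta>0$ are $[0,4^{-j}]$ and $4^{-j}[\frac14,1]$ for $j\ge0$. Their values of $\zeta$ are $4^{-j}/2$ and $4^{-j}/8$, respectively. Hence

$$V=2\log3,\qquad\Gamma_\pm=\log3-2\sum_{j\ge1}\log(1-4^{-j}).$$

This gives (1.1), with $K=2.635\ldots$ and $\rho=1.447\ldots$

On $Y=[-1,1]$, however, the first peak is the maximizer itself. Up to reflection, the cells in each half of $Y$ are exactly the members $W$ of $\mathcal K_{1/4}$, and their heights are $\zeta(W)/2$. By (3.3),

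$$N(\varepsilon)\sim\frac4{\log4}\log\frac1\varepsilon,\qquad\frac4{\log4}=2.885\ldots$$

So "almost every" cannot be replaced by "every" in Theorem 3.2. In this example, hitting the maximizer at once makes the upper bounds converge more slowly than they typically do.
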